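# Reinforcement Learning with Almost Every Echo State Network Is Stable in Every Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szita, Gyenes and Lőrincz stated that SARSA with an echo state network (ESN) converges to a bounded region on $k$-order Markov decision processes. We remove the Markov assumption. For almost every contractive ESN with finitely many possible inputs, online SARSA($\lambda$) with an exploring policy converges to a bounded region in every environment with bounded rewards, including non-stationary and adversarial ones. The radius is at most a constant times the Bellman residual of any fixed readout, and the constant does not depend on the environment. On finite POMDPs the result holds for every contractive ESN, with a constant that depends on the POMDP. A network of seven neurons shows that "almost every" cannot be dropped in general.

## 1 Introduction

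An agent that sees only part of its environment must base its decisions on memory. Recurrent networks can supply this memory, but reinforcement learning (RL) with them is hard to analyze. ESNs are a natural first case, because only their linear readout is trained.

Szita, Gyenes and Lőrincz [1] combined ESNs with SARSA. By their main theorem (Theorem 8 of [1]), the value function converges to a bounded region if the task is a $k$-order Markov decision process (MDP) and the network state determines the last $k$ inputs. They argue that the network state is then Markov, and apply a theorem of Gordon [2].

This approach has two limitations. Most partially observable MDPs (POMDPs) have no finite order, and neither does an environment that changes or adapts to the agent. Also, Gordon's theorem concerns finite MDPs, whereas a reservoir typically reaches infinitely many states. The extension is asserted in [1] without proof, and it needs care: histories with a long common ending produce almost equal states, and fitting different values to such states can drive the weights to infinity.

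In this paper we prove convergence to a bounded region in *every* environment for almost every ESN, and in every finite POMDP for *every* contractive ESN (Theorem 12). The second statement includes all $k$-order MDPs. The first gives a single radius for all environments, and in particular for all $k$.

The main new ingredient is a property of reservoirs. For almost every ESN, only finitely many two-sided input sequences keep the state inside a hyperplane, and all of them are periodic. An environment must therefore either repeat one of finitely many patterns or excite the reservoir in every direction.

## 2 Related Work

Linear temporal difference (TD) learning converges when it evaluates a fixed policy on an ergodic chain [3]. For control, Gordon [2] proved convergence to a region when an $\varepsilon$-greedy policy is frozen during each episode. With a policy that changes at every step, convergence to a point is known if the policy depends weakly enough on the weights [4, 5]. Zhang et al. [6] allow any Lipschitz constant and obtain rates of convergence to a region, but they project the weights and assume uniform ergodicity. Boundedness is also known for linear Q-learning with suitable exploration [7, 8]. All these results assume a Markov environment.

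The closest results beyond that setting are those of Hart et al. [9] and Kara [10]. The former approximate value functions with ESNs driven by stationary ergodic processes. The latter proves convergence of linear TD(0) on non-Markov processes, assuming a fixed policy, ergodicity, a mixing condition and a nonsingular feature covariance. We need none of these assumptions, although both papers allow continuous observations and we do not. Schapire and Warmuth [11] study a variant of TD on arbitrary sequences, with the aim of bounding the prediction loss. On arbitrary bounded features, the weights can drift to infinity even under the LMS rule [12].

Several of our tools have predecessors. Lemmas 8 and 9 belong to the family of the perceptron cycling theorem [13] and Meshulam's theorem on products of projections [14]; see [15, 16] for recent extensions. In particular, Lemma 8 is a non-symmetric, small-step relative of the finite-length theorem of Güntürk and Thao [17]. The sum of squares in Lemma 11 is a pathwise form of the positivity used in [3] and [18]. Generic rank arguments with analytic activations are familiar for a fixed finite data set [19], and finiteness properties of analytic zero sets are a classical tool in system identification [20]. Here the difficulty is to treat uncountably many input sequences with one exceptional null set.

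## 3 Short Introduction to Contractive ESNs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Inputs come from a finite set $X\subset\mathbb R^m$; in [1], $X\subset\{\pm1\}^m$. An ESN [21] with $n$ neurons starts from $u_{-1}\in[-1,1]^n$ and evolves by

$$u_t=\tanh(Fu_{t-1}+Gx_t). \tag{1}$$

It is *contractive* if $\|F\|<1$. We assume this throughout and fix $\rho\in(0,1)$ with $\|F\|\le\rho$. If two states $u,u'$ were produced by the same last $j$ inputs, then

$$|u-u'|\le 2\sqrt n\,\rho^j. \tag{2}$$

Hence every $\omega\in X^{\mathbb Z}$ determines a unique two-sided solution $U_t(\omega)$ of (1), called its *response*. The response is continuous in $\omega$ on the compact product space $X^{\mathbb Z}$. It satisfies $U_t(S\omega)=U_{t+1}(\omega)$, where $(S\omega)_t=\omega_{t+1}$.

## 4 Reinforcement Learning with ESNs in General Environments

At time $t$ the agent observes $x_t$, chooses $a_t$ from a finite set $\mathcal A$, and receives $r_{t+1}$. Let $(\mathcal F_t)$ be a filtration describing everything that happens before $a_t$ is chosen. Thus $x_t,r_t,a_{t-1}$ are $\mathcal F_t$-measurable. Put $\mathcal G_t=\sigma(\mathcal F_t,a_t)$. An *arbitrary environment* may generate observations and rewards by any rule, even one that inspects the agent's weights.

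The environment is a *finite POMDP* if $x_t$ is a function of an $\mathcal F_t$-measurable state $s_t$ in a finite set $\mathcal S$, and $\Pr(s_{t+1}=s\mid\mathcal G_t)=P(s\mid s_t,a_t)$. Noisy observations are covered by including them in the state. A $k$-order MDP is covered by taking the last $k$ observations and actions as the state.

The value estimate is $Q_t(u,a)=(H_tu)_a$. Stack the rows of $H_t$ into $\theta_t\in\mathbb R^d=\mathbb R^{\mathcal A}\otimes\mathbb R^n$, and put $\phi_t=e_{a_t}\otimes u_t$. For $\gamma\in[0,1)$, $\lambda\in[0,1]$ and $\beta=\gamma\lambda$, the ESN-SARSA($\lambda$) algorithm is

$$z_t=\beta z_{t-1}+\phi_t,\qquad \theta_{t+1}=\theta_t+\alpha_t\,(r_{t+1}+\gamma\,\theta_t\cdot\phi_{t+1}-\theta_t\cdot\phi_t)\,z_t, \tag{3}$$

with $z_{-1}=0$ and any fixed $\theta_0$. We make three assumptions.

- **(A1)** The rewards satisfy $|r_t|\le r_{\max}$.
- **(A2)** The rates $\alpha_t>0$ are deterministic, with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\sum|\alpha_{t+1}-\alpha_t|<\infty$.
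- **(A3)** There is $\varepsilon>0$ with $\pi_t(a):=\Pr(a_t=a\mid\mathcal F_t)\ge\varepsilon$ for all $t$ and $a$.

Decreasing Robbins–Monro rates satisfy (A2). Assumption (A3) covers greedy policies with a fixed rate of random exploration, and requires no continuity in the weights. Neither (A3) nor the last condition in (A2) is stated in [1]. Section 6 shows that omitting either allows divergence on a finite MDP.

For a fixed readout $H^*$, with stacked vector $\theta^*$, define

$$\hat\delta_t=r_{t+1}+\gamma\,\theta^*\cdot\phi_{t+1}-\theta^*\cdot\phi_t,\qquad \delta_t=E[\hat\delta_t\mid\mathcal G_t],\qquad \Delta(H^*)=\limsup_t|\delta_t|.$$

We call $\Delta(H^*)$ the *Bellman residual* of $H^*$. Clearly $\Delta(0)\le r_{\max}$.

## 5 Theoretical Results

We first study the reservoir, then a deterministic recursion, and finally the learning rule. We use two facts about real-analytic functions. A nonzero one on a connected open set has a zero set of measure zero. The second fact follows because the ring of analytic functions on a compact box is Noetherian.

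**Theorem 1 (Frisch [22]).** *Let $f_1,f_2,\dots$ be real-analytic on an open set containing a compact box $B\subset\mathbb R^N$. Then finitely many of them have the same common zeros in $B$ as the whole sequence.*

**Definition 2 (self-exciting ESN).** A sequence $\omega\in X^{\mathbb Z}$ is *degenerate* if the vectors $U_t(\omega)$, $t\in\mathbb Z$, do not span $\mathbb R^n$. The ESN is *self-exciting* if the set $\mathcal D$ of degenerate sequences is finite.

Degeneracy means that all the determinants $\det(U_{t_1}(\omega),\dots,U_{t_n}(\omega))$ vanish. We call these the *determinants of $\omega$*. The set $\mathcal D$ is closed and shift-invariant, so if it is finite, its elements are periodic.

In the next two lemmas, $F$ and $G$ depend polynomially on a parameter $w$ in a connected open set $\Omega\subset\mathbb R^N$, and $\|F(w)\|<1$ on $\Omega$.

**Lemma 3.** *For every $\omega$ and $t$, the map $w\mapsto U_t(\omega;w)$ is real-analytic.*

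*Proof.* Fix $w_0$. Choose $\rho_1\in(\|F(w_0)\|,1)$, $\Lambda\in(1,1/\rho_1)$, and $b>0$ such that $|\tanh'|\le\Lambda$ on the strip $|\operatorname{Im}|\le b$. Let $\mathcal U\subset\mathbb C^n$ be the convex set of points within distance $b$ of $[-1,1]^n$.

For complex $w$ near $w_0$ we have $\|F(w)\|\le\rho_1$, and $|\operatorname{Im}(F(w)u+G(w)x)|\le\rho_1b$ for all $u\in\mathcal U$, $x\in X$. So (1) maps $\mathcal U$ into itself with Lipschitz constant $\Lambda\rho_1<1$. The states at time $t$ obtained by starting from $0$ at time $t-j$ are holomorphic in $w$ and converge uniformly as $j\to\infty$. Their limit is holomorphic. ∎

**Lemma 4.** *If $\mathcal D_0=\bigcap_{w\in\Omega}\mathcal D(w)$ is finite, then $\mathcal D(w)=\mathcal D_0$ for almost every $w$.*

*Proof.* It suffices to consider $w$ in a compact box $B\subset\Omega$. We remove two null sets and then show that no other degenerate sequence remains.

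*Step 1: the distant future.* Let $T^w_{x_1\dots x_t}(u)$ be the state reached from $u$ under the word $x_1\dots x_t$. Define

$$Y(\omega)=\{(w,u,v)\in B\times[-1,1]^{2n}:\ v\cdot T^w_{\omega_1\dots\omega_t}(u)=0\text{ for all }t\ge1\}.$$

By Theorem 1, finitely many of these equations define $Y(\omega)$. There are only countably many finite words, so there are only countably many distinct sets $Y(\omega)$. Let $Z(\omega)\subset B$ be the projection of $Y(\omega)\cap\{|v|=1\}$, which is compact. The union $\mathcal N_1$ of those sets $Z(\omega)$ that are null is therefore null.

Let $w\notin\mathcal N_1$ and $\omega\in\mathcal D(w)$. Taking $u=U_0(\omega;w)$ shows that $w\in Z(\omega)$, so $Z(\omega)$ has positive measure. Suppose $S^{t_j}\omega\to\omega'$ with $t_j\to+\infty$. For each $w'\in Z(\omega)$, inequality (2) gives a unit vector $v$ with $v\cdot U_t(\omega;w')\to0$ as $t\to\infty$. Hence $v\cdot U_t(\omega';w')=0$ for all $t$.

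The determinants of $\omega'$ thus vanish on a set of positive measure, and by Lemma 3 they vanish identically. So for $w\notin\mathcal N_1$, every forward limit of a degenerate sequence lies in $\mathcal D_0$.

*Step 2: periodic pasts.* Consider the sequences that agree at all negative times with some element of $\mathcal D_0$. Each of their determinants depends on that element and on finitely many further inputs, so only countably many functions of $w$ arise. Let $\mathcal N_2$ be the union of the zero sets of those functions that do not vanish identically. This set is null.

If $w\notin\mathcal N_2$ and such a sequence lies in $\mathcal D(w)$, then it lies in $\mathcal D_0$. By periodicity it equals the element whose past it shares.

*Step 3: conclusion.* Let $w\notin\mathcal N_1\cup\mathcal N_2$ and $\omega\in\mathcal D(w)$. Take a limit point $\omega^-\in\mathcal D(w)$ of $S^t\omega$ as $t\to-\infty$. By Step 1, a forward limit of $\omega^-$ lies in $\mathcal D_0$. Each finite block of that limit occurs in $\omega^-$, and hence arbitrarily far to the left in $\omega$. As $\mathcal D_0$ is finite and shift-invariant, a single $\omega^1\in\mathcal D_0$ agrees with $\omega$ on intervals $[t_j-j,t_j]$ with $t_j\to-\infty$.

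Suppose $\omega\ne\omega^1$. For large $j$, let $s_j$ be their first disagreement after $t_j$. Along a subsequence, $S^{s_j}\omega^1$ is constant and $S^{s_j}\omega$ converges. The limit lies in $\mathcal D(w)$ and agrees with an element of $\mathcal D_0$ at all negative times, but not at time $0$. This contradicts Step 2. ∎

Recall that $c$ is a *cyclic vector* of $F$ if $c,Fc,\dots,F^{n-1}c$ span $\mathbb R^n$.

**Lemma 5.** *Almost every contractive ESN is self-exciting. Moreover:*

1. *If a contractive $F$ has a cyclic vector, then $(F,G)$ is self-exciting for almost every $G$.*
2. *If $G_0$ is injective on $X$, then $(F,CG_0)$ is self-exciting for almost every pair $(F,C)$ with $\|F\|<1$ and $C\in\mathbb R$.*

*Proof.* We check that $\mathcal D_0$ is finite in each family. Put $\ell_t(F,G)=\sum_{j\ge0}F^jG\omega_{t-j}$. As $s\to0$, the response of $(F,sG)$ is $s\,\ell_t(F,G)+O(s^3)$. So if $\omega$ is degenerate for all $s$, the vectors $\ell_t(F,G)$ do not span $\mathbb R^n$.

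(1) Let $\omega\in\mathcal D_0$. Take a cyclic vector $c$ and a vector $g$ such that $x\mapsto g\cdot x$ is injective on $X$. Put $y_t=g\cdot\omega_t$. The choice $G=cg^\top$ gives $v\ne0$ with

$$\sum_{j\ge0}(v\cdot F^jc)\,y_{t-j}=0\quad\text{for all }t.$$

The coefficients have generating function $v\cdot(I-\zeta F)^{-1}c$, which is nonzero because $c$ is cyclic. Its product with $\det(I-\zeta F)$ is a nonzero polynomial of degree below $n$. Hence $y$ satisfies a nontrivial linear recurrence of order below $n$, and any $n$ consecutive terms determine it in both directions. So $\omega$ has period at most $|X|^n$, and $\mathcal D_0$ is finite. The family of all contractive ESNs contains this one, so its $\mathcal D_0$ is finite too.

(2) Let $\omega\in\mathcal D_0$. For $(F,\Psi)$ near $(0,I)$, the vectors

$$\ell_t(F,\Psi G_0)=\Psi\,\ell_t(\Psi^{-1}F\Psi,G_0)$$

do not span $\mathbb R^n$. By analyticity, this remains true for every contractive $F$ and every square matrix $\Psi$. Choose $F$ with a cyclic vector $c$, and $\Psi=ch^\top$ with $x\mapsto h\cdot G_0x$ injective on $X$. The argument of (1) now applies. ∎

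Part 1 covers many sparse reservoirs, including delay lines, rings, and almost every contractive weighting of a graph with a directed path through all neurons. Part 2 covers all the unambiguous input matrices of [1], up to the choice of scale.

Now fix a self-exciting ESN and a common period $p\ge1$ of the elements of $\mathcal D$. Given inputs $x_0,x_1,\dots$, call $t\ge0$ a *break* if $t<p$ or if the word $x_{t-p}\dots x_t$ occurs in no element of $\mathcal D$. Let $\tau_t$ be the distance from $t$ to the nearest break.

**Lemma 6.** *There are $L$ and $\mu_0>0$, depending only on $F,G,X$, such that every run has the following properties.*

1. *For every break $b\ge L$, we have $\sum_{|s-b|\le L}u_su_s^\top\succeq\mu_0I$.*
2. *If $\tau_t\ge1$, there is $\omega\in\mathcal D$ with $|u_s-U_s(\omega)|\le2\sqrt n\,\rho^{(\tau_t-|s-t|)^+}$ for all $s\ge0$.*

*Proof.* (1) Otherwise, for every $L\ge p$ there are a run, a break $b\ge L$ and a unit vector $v_L$ with $\sum_{|s-b|\le L}(v_L\cdot u_s)^2\le1/L$. Shift the breaks to time $0$, and pass to a subsequence along which the inputs converge to some $\omega$ and $v_L\to v$. By (2), $v\cdot U_s(\omega)=0$ for all $s$, so $\omega\in\mathcal D$. But $\omega_{-p}\dots\omega_0$ occurs in no element of $\mathcal D$, a contradiction.

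(2) No $s$ with $|s-t|<\tau_t$ is a break, so $x_s=x_{s-p}$ for these $s$. The word ending at the first of them occurs at the same position in some $\omega\in\mathcal D$. Thus $x$ and $\omega$ agree on the whole interval, and (2) applies. ∎

Between breaks, then, the state is exponentially close to one of finitely many subspaces, and each break excites all directions. The next definition describes this structure. Fix a finite family $\mathcal W$ of subspaces of $\mathbb R^d$ and constants $0<\mu\le1\le M$. We write $P_W$ for the orthogonal projection onto $W$, and $P_t=P_{W_t}$.

**Definition 7 (dissipative matrix).** A matrix $A$ is *dissipative of type $(W,\eta)$*, where $W\in\mathcal W$ and $0\le\eta\le1$, if

$$\|A\|\le M,\qquad\|A-P_WAP_W\|\le M\eta,\qquad y\cdot Ay\ge\mu\big(|P_Wy|^2+\eta|y|^2\big)\ \text{ for all }y.$$

In that case $A^\top$ has the same type, and $|Ay|\le M(|P_Wy|+\eta|y|)$.

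**Lemma 8.** *There is $K_0=K_0(\mathcal W,\mu,M)$ with the following property. If $A_t$ is dissipative of type $(W_t,\eta_t)$, $0\le\alpha_t\le\mu/(2M^2)$ and $y_{t+1}=(I-\alpha_tA_t)y_t$, then $|y_t|$ is nonincreasing and*

$$\sum_t\alpha_t\big(|P_ty_t|+\eta_t|y_t|\big)\le K_0|y_0|.$$

*Proof.* Expanding the square gives

$$|y_{t+1}|^2\le|y_t|^2-\mu\alpha_t\big(|P_ty_t|^2+\eta_t|y_t|^2\big). \tag{4}$$

First suppose that all $\eta_t=0$. Let $U$ be the sum of the members of $\mathcal W$. The component of $y_0$ orthogonal to $U$ plays no role. On $U$ we have $\max_W|P_Wy|\ge c_0|y|$ for some $c_0\in(0,1]$. Hence, once the lemma holds for a family, linearity gives a constant $K'$ such that every solution of $y_{t+1}=(I-\alpha_tA_t)y_t+h_t$ satisfies

$$\sum_{t<T}\alpha_t|P_ty_t|\le K'\Big(\max_W|P_Wy_0|+\sum_{t<T}|h_t|\Big), \tag{5}$$

with the maximum taken over that family.

We use induction on $N=|\mathcal W|$. Take $K'\ge1$ valid for all nonempty proper subfamilies, and put $\nu=1/(4MK')$. Assume $y_0\in U$ and $|y_0|=1$. At most $N-1$ of the numbers $|P_Wy_0|$ are below $c_0$. So for some $a\in\{c_0,c_0\nu,\dots,c_0\nu^{N-1}\}$, none of them lies in $(\nu a,a)$. Call $W$ *large* if $|P_Wy_0|\ge a$. The other members form a proper subfamily.

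Let $T$ be the first time at which $\ell=\sum_{t<T}\alpha_t|P_ty_t|$ exceeds $a/(2M)$. If there is no such time, the whole sum is at most $|y_0|$. Otherwise, let $\ell'$ be the part of $\ell$ that comes from large subspaces. Treat those steps as perturbations $h_t$ in (5), setting their rates to zero. This gives

$$\ell-\ell'\le K'(\nu a+M\ell')\le\ell/2+K'M\ell',$$

which is also true, trivially, if all subspaces are large. Thus $\ell\le2(1+K'M)\ell'$.

For $t<T$ we have $|y_t-y_0|\le a/2$, so $|P_ty_t|\ge a/2$ at the large steps. By (4),

$$2(|y_0|-|y_T|)\ge|y_0|^2-|y_T|^2\ge\mu a\ell'/2.$$

Therefore $\ell\le K''(|y_0|-|y_T|)$, where $K''=8(1+K'M)/(\mu c_0\nu^{N})$. This inequality is homogeneous, so we can restart at $T$. Summing over the stages bounds the whole sum by $(K''+1)|y_0|$, which completes the induction.

For general $\eta_t$, (4) gives $|y_t|-|y_{t+1}|\ge\frac\mu2\alpha_t\eta_t|y_t|$. Hence $\sum\alpha_t\eta_t|y_t|\le2|y_0|/\mu$. Now apply (5) to the matrices $P_tA_tP_t$, with $|h_t|\le M\alpha_t\eta_t|y_t|$. ∎

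**Lemma 9.** *Let $0\le\alpha_t\to0$, let $(\delta_t)$ be a bounded real sequence, and suppose*

$$\psi_{t+1}=\psi_t+\alpha_t(\delta_t\tilde z_t-A_t\psi_t)+\xi_t .$$

*Put $R_t=1+\max_{s\le t}|\psi_s|$, and assume that $\sum\xi_t/R_t$ converges. Assume also that for all large $t$,*

$$A_t\text{ is dissipative of type }(W_t,\eta_t),\qquad|\tilde z_t|\le M,\qquad\operatorname{dist}(\tilde z_t,W_t)\le M\eta_t. \tag{6}$$

*Let $W_\infty=\mathbb R^d$ if $\sum\alpha_t\eta_t=\infty$. Otherwise, let $W_\infty$ be the sum of those $W\in\mathcal W$ with $\sum_{t:W_t=W}\alpha_t=\infty$. Then $(I-P_\infty)\psi_t$ converges, and*

$$\limsup_t|P_\infty\psi_t|\le K_0M\limsup_t|\delta_t|.$$

*Proof.* Fix $t_0$ so large that (6) and the rate bound of Lemma 8 hold from then on. Put

$$\Delta_0=\sup_{t\ge t_0}|\delta_t|,\qquad\sigma_0=\sup_{t_0\le i\le j}\Big|\sum_{s=i}^j\xi_s/R_s\Big|,\qquad e_t=\sum_{s=t_0}^{t-1}\xi_s.$$

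Since $R_t$ is nondecreasing, summation by parts gives $|e_t|\le\sigma_0R_t$. Let $\Phi(t,s)=(I-\alpha_{t-1}A_{t-1})\cdots(I-\alpha_sA_s)$ and $f_s=\delta_s\tilde z_s-A_se_s$. Then

$$\psi_t-e_t=\Phi(t,t_0)\psi_{t_0}+\sum_{s=t_0}^{t-1}\alpha_s\Phi(t,s+1)f_s.$$

For a unit vector $y$, put $y_s=\Phi(t,s)^\top y$. By (6),

$$|f_s\cdot y_{s+1}|\le M(\Delta_0+\sigma_0R_t)\big(|P_sy_{s+1}|+\eta_s|y_{s+1}|\big).$$

As $y_s=(I-\alpha_sA_s^\top)y_{s+1}$, Lemma 8 applies in reversed time. It yields

$$|\psi_t-\Phi(t,t_0)\psi_{t_0}|\le K_0M\Delta_0+(1+K_0M)\sigma_0R_t. \tag{7}$$

For large $t_0$ we have $(1+K_0M)\sigma_0\le\frac12$. Since $\|\Phi(t,t_0)\|\le1$, it follows that $R_t\le2(R_{t_0}+K_0M\Delta_0)$. So $\psi_t$ is bounded.

By Lemma 8, the sequence $\Phi(t,t_0)\psi_{t_0}$ has finite length, and hence converges. The finiteness of the sum in that lemma forces its limit to be orthogonal to $W_\infty$. Projecting in (7), and letting first $t\to\infty$ and then $t_0\to\infty$, proves the stated bound.

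Finally, $\sum\xi_t$ converges by Abel's test. If $W_\infty\ne\mathbb R^d$, the remaining increments of $(I-P_\infty)\psi_t$ are $O(\alpha_t\eta_t+\alpha_t\mathbf 1[W_t\not\subset W_\infty])$, which is summable. ∎

We return to the algorithm. With $\psi_t=\theta_t-\theta^*$, equation (3) reads

$$\psi_{t+1}=\psi_t+\alpha_t(\hat\delta_tz_t-B_t\psi_t),\qquad B_t=z_t(\phi_t-\gamma\phi_{t+1})^\top. \tag{8}$$

The matrices $B_t$ need not be dissipative, but they differ from dissipative ones by terms that average out.

**Definition 10 (negligible sequence).** A sequence of random matrices is *negligible* if it is a finite sum of sequences of the following two kinds:

- sequences whose partial sums are almost surely bounded;
- sequences $Y_t-E[Y_t\mid\mathcal F_t]$, where $Y_t$ is uniformly bounded and $\mathcal F_{t+J}$-measurable for a fixed $J\ge1$.

Sequences of the first kind need not be adapted.

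**Lemma 11.** *Assume (A3), and suppose that (a) the ESN is self-exciting, or (b) the environment is a finite POMDP. Then there are random $A_t,\tilde z_t,\eta_t$ and $W_t=\mathbb R^{\mathcal A}\otimes V_t$ such that $A_t-B_t$ is negligible and, almost surely, $\sum|z_t-\tilde z_t|<\infty$ and (6) holds for all large $t$. The data $\mathcal W,\mu,M$ depend only on $F,G,X,\mathcal A,\gamma,\lambda,\varepsilon$ and, in case (b), on the POMDP.*

*Proof.* Put $c=(1-\gamma)(1-\beta)/4$, $Z_t=z_tz_t^\top$ and

$$D_t=B_t+\tfrac\gamma2(Z_{t+1}-Z_t)+\big(\tfrac\beta2+2c\big)(Z_{t-1}-Z_t)-c\,\phi_t\phi_t^\top.$$

Write $\zeta_t=y\cdot z_t$, so that $y\cdot\phi_t=\zeta_t-\beta\zeta_{t-1}$. Expanding gives

$$y\cdot D_ty=\tfrac\gamma2(\zeta_{t+1}-\zeta_t)^2+\tfrac\beta2(\zeta_t-\zeta_{t-1})^2+c\big(2\zeta_t^2+2\zeta_{t-1}^2-(\zeta_t-\beta\zeta_{t-1})^2\big)\ge0.$$

By (A3), the matrix $N_t=D_t+c(\operatorname{diag}\pi_t-\varepsilon I)\otimes u_tu_t^\top$ also has a nonnegative quadratic form. It is a bounded linear combination of outer products of the vectors $z_{t-1},z_t,z_{t+1}$ and $e_a\otimes u_t$. The terms with $Z$ telescope, and $E[\phi_t\phi_t^\top\mid\mathcal F_t]=\operatorname{diag}\pi_t\otimes u_tu_t^\top$. Consequently, if $\Gamma_t-u_tu_t^\top$ is negligible, then

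$$A_t'=N_t+c\varepsilon\,I\otimes\Gamma_t$$

differs from $B_t$ by a negligible sequence. It remains to choose $\Gamma_t$. Fix $\kappa$ with $\max(\rho,\beta)<\kappa<1$.

*Case (a).* Put $\eta_t=\kappa^{\tau_t}$. Let $V_t=\{0\}$ if $\tau_t=0$. Otherwise, let $V_t$ be the span of the response to the sequence $\omega$ of Lemma 6(2). Only finitely many subspaces can occur. Take $A_t=A_t'$ and $\tilde z_t=z_t$, with

$$\Gamma_t=\kappa^tI+\frac{1-\kappa}{1+\kappa}\sum_{j\in\mathbb Z}\kappa^{|j|}u_{t+j}u_{t+j}^\top,$$

where terms with $t+j<0$ count as zero. The weights in the sum add up to one. For each $j$, the partial sums of $u_{t+j}u_{t+j}^\top-u_tu_t^\top$ have norm at most $2n|j|$. So $\Gamma_t-u_tu_t^\top$ has bounded partial sums.

By Lemma 6(2) and $\rho<\kappa$,

$$\sum_j\kappa^{|j|}\operatorname{dist}(u_{t+j},V_t)\le2\sqrt n\sum_j\kappa^{|j|}\rho^{(\tau_t-|j|)^+}=O(\eta_t).$$

Since $\beta<\kappa$, the vectors $z_{t-1},z_t,z_{t+1}$ lie within $O(\eta_t)$ of $W_t$. Also $\kappa^t\le\eta_t$, because $0$ is a break. Hence $\|A_t-P_tA_tP_t\|=O(\eta_t)$.

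For the lower bound, let $b$ be a break nearest to $t$. If $b\ge L$, use Lemma 6(1). If $b<L$, use $\kappa^t\ge\kappa^L\eta_t$. In both cases,

$$\eta_t|y|^2=O(y\cdot\Gamma_ty)\qquad(y\in\mathbb R^n).$$

If $\tau_t\ge1$, the vectors $U_t(\omega),\dots,U_{t+p-1}(\omega)$ span $V_t$ and lie within $O(\eta_t)$ of $u_t,\dots,u_{t+p-1}$. There are only finitely many such lists, so

$$|P_{V_t}y|^2=O\big(y\cdot\Gamma_ty+\eta_t^2|y|^2\big)=O(y\cdot\Gamma_ty).$$

This proves (6). None of the implied constants depends on the inputs or the rewards.

*Case (b).* Draw an edge $s\to s'$ when $P(s'\mid s,a)>0$ for some $a$. By (A3), each edge leaving $s_t$ is taken with conditional probability at least some $p_0>0$. So at an almost surely finite time $T$, the state enters a closed strongly connected class $\mathcal C$.

Let $V_{\mathcal C}$ be the span of the vectors $U_0(\omega)$, where $\omega$ ranges over the observation sequences of two-sided paths in $\mathcal C$. Every finite path in $\mathcal C$ extends to a two-sided one. By (2),

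$$\operatorname{dist}(u_t,V_{\mathcal C})\le2\sqrt n\,\rho^{t-T}\qquad(t\ge T). \tag{9}$$

There is $c_1>0$, common to all the classes, such that every unit vector $y\in V_{\mathcal C}$ satisfies $|y\cdot U_0(\omega)|\ge2c_1$ for some such path. Choose $j_0\ge1$ with $2\sqrt n\rho^{j_0}\le c_1$, and put $J=j_0+|\mathcal S|$. From any state of $\mathcal C$, with probability at least $p_0^J$, the process traverses positions $-j_0+1,\dots,0$ of that path in fewer than $J$ steps. At the end of this traversal, $|y\cdot u|\ge c_1$. Hence

$$\Gamma_t=\frac1J\sum_{j=0}^{J-1}E[u_{t+j}u_{t+j}^\top\mid\mathcal F_t]$$

satisfies $y\cdot\Gamma_ty\ge c_1^2p_0^J/J$ for $t\ge T$. The sequence $\Gamma_t-u_tu_t^\top$ is a sum of one sequence of each kind in Definition 10.

Take $V_t=V_{\mathcal C}$, $\eta_t=0$, $A_t=P_tA_t'P_t$ and $\tilde z_t=P_tz_t$. By (9), both $\|A_t-A_t'\|$ and $|z_t-\tilde z_t|$ are $O(\kappa^{t-T})$, and so are summable. Condition (6) holds for $t\ge T$. ∎

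We can now prove the main result.

**Theorem 12.** *Run ESN-SARSA($\lambda$) with a contractive ESN under (A1)–(A3). Suppose that either*

- *(a) the ESN is self-exciting, as almost every contractive ESN is, and the environment is arbitrary; or*
- *(b) the ESN is arbitrary and the environment is a finite POMDP.*

*Then there are a constant $K$ and a random subspace $V\subset\mathbb R^n$, with orthogonal projection $\Pi$, such that the following hold with probability 1.*

1. *$H_t(I-\Pi)$ converges to a limit $H_\infty$, and $\limsup_t\|H_t-H_\infty\|\le Kr_{\max}$. In particular, the weights and the value functions converge to a bounded region.*
2. *For any readout $H^*$ fixed in advance, $\limsup_t\|(H_t-H^*)\Pi\|\le K\Delta(H^*)$.*
3. *$\sum_t\alpha_t\operatorname{dist}(u_t,V)<\infty$. In case (b), $\operatorname{dist}(u_t,V)\to0$. In case (a), $V=\mathbb R^n$ and $H_\infty=0$ whenever $\sum_{t\ge p}\alpha_t\mathbf 1[x_t\ne x_{t-p}]=\infty$.*

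*In case (a), $K$ depends only on $F,G,X,\mathcal A,\gamma,\lambda$ and $\varepsilon$. In case (b), it also depends on the transitions and observations of the POMDP.*

*Proof.* Take the objects of Lemma 11, which do not depend on $H^*$. Then (8) has the form required in Lemma 9, with

$$\xi_t=\alpha_t(\hat\delta_t-\delta_t)z_t+\alpha_t\delta_t(z_t-\tilde z_t)+\alpha_t(A_t-B_t)\psi_t.$$

We show that $\sum\xi_t/R_t$ converges almost surely. The first term gives an $L^2$-bounded martingale, because $z_t$ and $R_t$ are $\mathcal G_t$-measurable. The second is absolutely summable.

For the third, put $\vartheta_t=\psi_t/R_t$. Then $|\vartheta_t|\le1$, and (8) gives $|\vartheta_{t+1}-\vartheta_t|=O(\alpha_t)$. We must show that $\sum\alpha_tE_t\vartheta_t$ converges for sequences $E_t$ of both kinds in Definition 10.

- For the first kind, $\alpha_t\vartheta_t$ tends to zero and has bounded variation by (A2). Summation by parts gives convergence.
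- For the second kind, replace $\vartheta_t$ by the $\mathcal F_t$-measurable vector $\vartheta_{t-1}$. The error $O(\alpha_t\alpha_{t-1})$ is summable. Each residue class of $t$ modulo $J$ then gives an $L^2$-bounded martingale.

Lemma 9 therefore applies to almost every run, with $W_\infty=\mathbb R^{\mathcal A}\otimes V$ for a subspace $V$. It gives the convergence of $H_t(I-\Pi)$ and statement 2, with $K=K_0M$. Taking $H^*=0$ gives statement 1.

In case (b), $V=V_{\mathcal C}$, and statement 3 follows from (9). In case (a), $\operatorname{dist}(u_t,V)=O(\eta_t+\mathbf 1[V_t\not\subset V])$. If $V\ne\mathbb R^n$, this is summable against $\alpha_t$ by the definition of $W_\infty$. Finally, every $t$ with $x_t\ne x_{t-p}$ is a break and has $\eta_t=1$, which gives the last claim. ∎

*Note.* The offset $H_\infty$ is unavoidable, since weights in directions that the states never visit are never corrected.

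Statement 2 also bears on accuracy, which [1] leaves open. Let $q_t=E[\sum_{j\ge0}\gamma^jr_{t+j+1}\mid\mathcal G_t]$ be the agent's true expected return. If $|(H^*u_t)_{a_t}-q_t|\le e$ for all $t$, then $\Delta(H^*)\le(1+\gamma)e$, and the radius is at most $2Ke$. If $\Delta(H^*)=0$, the weights converge to a point, without any stationarity assumption.

One may also feed the action into the reservoir and use a single output. Formally this is the case $|\mathcal A|=1$, with observation–action pairs as inputs, so (A3) is automatic. Any single trajectory can be regarded as a deterministic environment. For almost every network of this form, statement 1 therefore holds on every trajectory and under every policy, including the greedy one.

## 6 Test Cases

We test the hypotheses of Theorem 12 on four examples. In each, one hypothesis fails and the weights are unbounded.

**An exceptional network.** Let $X=\{\pm1\}^3$, with superscripts denoting coordinates, and consider

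$$\begin{aligned}
u^1_t&=\tanh\big(\tfrac12u^1_{t-1}+3x^1_t+3x^2_t\big),& u^2_t&=\tanh\big(\tfrac12u^1_{t-1}+3x^1_t+3x^3_t\big),\\
u^3_t&=\tanh\big(\tfrac12u^1_{t-1}\big),& u^4_t&=\tanh\big(3x^1_t+3x^3_t\big),\\
u^{4+i}_t&=\tanh\big(\tfrac12u^{4+i}_{t-1}+3x^i_t\big),&&i=1,2,3.
\end{aligned}$$

Here $\rho=\|F\|=\sqrt3/2$, and the input weights lie in $\{0,C\}$ with $C=3>\sqrt n$, as in [1]. The last three neurons reveal the current input by their signs, and then their own previous values. So the network is $k$-step unambiguous for every $k$. Nevertheless, for any $\gamma$, $\lambda$, rates satisfying (A2) and policy satisfying (A3), there is a deterministic environment with $|r_t|\le2$ in which $\sup_t\|H_t\|=\infty$ almost surely.

Use the inputs $\mathsf w=(1,1,-1)$, $\mathsf o=(1,-1,-1)$ and $\mathsf q=(1,-1,1)$. Define $v$ by $v\cdot u=u^3+u^4-u^2$. Then $v\cdot u_t=0$ at the inputs $\mathsf w$ and $\mathsf o$. At $\mathsf q$ it equals $h(u^1_{t-1}/2)$, where

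$$h(s)=\tanh s+\tanh6-\tanh(s+6),\qquad h(0)=0,\quad h'(0)>0.$$

The environment runs through phases, indexed by all large $j$. Phase $j$ repeats the word $\mathsf w\,\mathsf o^j\mathsf q\,\mathsf o^j\mathsf q$. On its limiting periodic orbit, the arguments of $h$ at the two occurrences of $\mathsf q$ satisfy $0<s'\le2^{-j}$ and $0<s''\le2^{-j}s'$. Hence $0<h(s'')\le h(s')/2$.

Let every row of $H^*$ be $v^\top/h(s')$. During the phase, let the reward be $r_{t+1}=v\cdot(u_t-\gamma u_{t+1})/h(s')$, clipped to $[-2,2]$.

Suppose the phase lasted forever. The clipping would eventually stop, so $\Delta(H^*)=0$. The inputs would be eventually periodic, so Theorem 12(b) would give bounded weights and $(H_t-H^*)u_t\to0$. The states at the two occurrences of $\mathsf q$ are within $2\sqrt7\rho^j$ of each other, while their outputs differ by at least $\frac12-o(1)$. Since $H_{t+j+1}-H_t\to0$, we would have $\limsup\|H_t\|\ge\rho^{-j}/(4\sqrt7)$.

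End the phase at a deterministic time by which $\|H_t\|$ has exceeded $\rho^{-j}/11$ with probability at least $1-2^{-j}$. The Borel–Cantelli lemma proves the claim. The rows of $H_t-H_0$ lie in the span of the visited states, so the estimated value of some visited state is unbounded too.

**No exploration.** Take $X=\{0,1\}$ and $u_t=\tanh(\frac12u_{t-1}+x_t)$. Only the zero sequence is degenerate. Consider the MDP in which action 1 leads to $x=1$, actions 2 and 3 lead to $x=0$, and only action 3 is rewarded, with reward 1. Let $\gamma=0$.

In phase $j$, the policy repeats a cycle: action 1, then action 2 taken $j$ times, then action 3. The third weight is updated only at states tending to some $\bar u\in(0,2^{-j}]$. By (A2), the rates have infinite sum along every arithmetic progression, so this weight tends to $1/\bar u\ge2^j$. Sufficiently long phases make it unbounded.

**Oscillating rates.** This is a version of a standard divergence example for TD learning (compare [3]). Take one neuron, one action, $F=0$, $\lambda=0$ and zero rewards. Let the state alternate between values $u'$ and $u''$ with $0<u'<\gamma u''$. Use $\alpha_t=1/(t+1)$ at $u'$ and $\alpha_t=1/(t+1)^2$ at $u''$, so that the Robbins–Monro conditions hold. The weight is multiplied by $1+\alpha_tu'(\gamma u''-u')$ at $u'$, and the other factors have a positive product. It diverges whenever $H_0\ne0$.

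**No contraction.** Let $u_t=\tanh u_{t-1}$ with $u_{-1}>0$. Then $\|F\|=1$, and $u_t$ is of order $t^{-1/2}$. Take one action, $\gamma=0$, unit rewards and $\alpha_t=1/(\sqrt{t+2}\,\log(t+2))$. We have

$$H_{t+1}-H_t=\alpha_tu_t-\alpha_tu_t^2H_t,\qquad\sum\alpha_tu_t=\infty,\qquad\sum\alpha_tu_t^2<\infty,$$

so $H_t$ cannot be bounded.

## 7 Conclusions

The stability of ESN-SARSA does not require the reservoir to recover a Markov state. Every contractive ESN converges to a bounded region on every finite POMDP. Almost every contractive ESN does so in all environments, with a common radius, and exceptional networks exist.

Our proof uses the finiteness of the input set and gives no explicit value for $K$. It does not show that the learned policy is near-optimal. It also leaves open which networks that are not self-exciting, such as some very sparse ones, are still stable in every environment.
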